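# A FIFTH-POWER LAW FOR THE STEP-SIZES OF DISTRIBUTED GRADIENT DESCENT-ASCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine which small step-sizes make gradient descent-ascent with gradient tracking (**GT-GDA**) converge on strongly concave-convex saddle-point problems. On a single node, any small descent step $\alpha$ and ascent step $\beta$ will do. Over a network, we show that convergence is guaranteed precisely when $\beta$ is at least of order $\alpha^5$. For every weight-balanced network, we locate this threshold up to absolute constants. Above it, the method converges linearly, with or without consensus on the coupling matrices. Below it, there are smooth problems on which the method cycles forever. For quadratic costs, we characterize the networks on which the threshold persists and give examples with exact constants.

***Index Terms*—** Distributed min-max optimization, gradient tracking, step-size thresholds, periodic orbits

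## 1. INTRODUCTION AND RELATED WORK

Regression, policy evaluation, and linearly constrained optimization all lead to problems of the form
$$\min_x\max_y\; G(x)+\langle y,\overline Px\rangle-H(y),$$
where $G$ is convex, $H$ is strongly convex, and $\overline P$ has full column rank. Gradient descent-ascent (**GDA**) updates $x$ with a step-size $\alpha$ and $y$ with a step-size $\beta$. It converges linearly even though $G$ is not strongly convex [3, 4], and accelerated variants are known [5].

When the costs are spread over a network, gradient tracking [6, 7] lets each node estimate the global gradient. For minimization, it has been analyzed by small-gain [8] and frequency-domain [9] arguments. For saddle-point problems, it has been used with quadratic costs [10] and with optimistic updates [11].

The work closest to ours is by Qureshi and Khan [1, 2]. Their method **GT-GDA** tracks both partial gradients and also averages the local coupling matrices. They allow directed networks and nonconvex local costs, and they prove linear convergence for small step-sizes whose ratio $\alpha/\beta$ is suitably restricted. For the variant without matrix averaging, **GT-GDA-Lite**, exact convergence is shown in [2] only for quadratic costs or identical coupling matrices.

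This leaves a natural question: *once $\alpha$ and $\beta$ are both small, must they be related at all?* Restrictions on their ratio are known to be necessary when the global cost is nonconvex [12, 13]. Here the global cost is convex-concave, so any obstruction must come from the network. To our knowledge, this question has not been studied.

Our contributions are as follows.

(i) We show that the required relation is $\beta\ge\text{const}\cdot\alpha^5$. We find the constant, up to an absolute factor, for every network and all problem parameters.

(ii) We prove exact linear convergence without matrix averaging, with much better dependence on the condition numbers and the spectral gap than in [2].

(iii) We characterize the networks on which quadratic costs can cause divergence at arbitrarily small step-sizes.

The paper is organized as follows. Section 2 states the assumptions, and Section 3 recalls and rescales the algorithm. Section 4 contains the results and their proofs. Section 5 gives examples, and Section 6 concludes.

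## 2. PROBLEM FORMULATION

A network of $n$ nodes solves
$$\mathbf P:\ \min_{x\in\mathbb R^{p_x}}\max_{y\in\mathbb R^{p_y}}\ \frac1n\sum_{i=1}^nf_i(x,y),\qquad f_i(x,y):=g_i(x)+\langle y,P_ix\rangle-h_i(y).$$
The averages of $g_i,h_i,P_i$ are denoted by $G,H,\overline P$.

**Assumption 1** (Network)**.** *The weight matrix $W$ is primitive and doubly stochastic.*

**Assumption 2** (Costs)**.** *Each $g_i$ is $\ell_{1,i}$-smooth, with $\frac1n\sum_i\ell_{1,i}^2\le\ell_1^2$, and each $h_i$ is $\ell_2$-smooth. The average $G$ is convex, and $H$ is $\mu$-strongly convex.*

**Assumption 3** (Coupling)**.** *Each $\|P_i\|\le\sigma_M$, and $|\overline Px|\ge\sigma_m|x|$ for all $x$, where $\sigma_m>0$.*

These assumptions include those of [1], where $\ell_{1,i}=\ell_1$ for all $i$. They ensure a unique saddle-point $(x^\star,y^\star)$ [4]. We set $\kappa:=\ell_2/\mu$ and $\gamma:=\sigma_M/\sigma_m$.

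For a stacked vector $\mathbf v=(v_1,\dots,v_n)$, we write $\bar v$ for its mean and $\tilde{\mathbf v}:=(v_i-\bar v)_i$, and we use the normalized norm $|\mathbf v|^2:=\frac1n\sum_i|v_i|^2$. Matrices of size $n\times n$ act on the node index. The symbol $\dagger$ denotes the conjugate transpose, and $\mathrm i:=\sqrt{-1}$.

Let $\widetilde W:=W-\frac1n\mathbf 1\mathbf 1^\top$, whose spectral radius is less than one. The network enters our results through
$$R(\zeta):=(\zeta I-\widetilde W)^{-1}\widetilde W,\qquad \Psi(\zeta):=R(\zeta)^2,$$
$$\chi:=\max_{|\zeta|=1}\|\Psi(\zeta)\|,\qquad \delta:=\min_{|\zeta|=1}\sigma_{\min}(\zeta I-\widetilde W)>0.$$
Note that $\chi>0$ unless $W^2$ is the exact averaging matrix. If $\lambda:=\|\widetilde W\|<1$, then $\chi\le\lambda^2/(1-\lambda)^2$ and $\delta\ge1-\lambda$, with equality for symmetric $W$.

## 3. ALGORITHM DEVELOPMENT

Let $f_i^k$ be $f_i$ with $P_i$ replaced by its current estimate $P_i^k$. In Algorithm 1, the gradients of $f_i^k$ are evaluated at $(x_i^k,y_i^k)$.

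> **Algorithm 1** **GT-GDA** at node $i$ [1]
>
> **Require:** $x_i^0,\ y_i^0,\ \alpha,\beta>0,\ P_i^0=P_i,\ q_i^0=\nabla_xf_i^0,\ t_i^0=\nabla_yf_i^0$
>
> 1. **for** $k=0,1,2,\dots$ **do**
> 2. $\quad P_i^{k+1}\leftarrow\sum_jW_{ij}P_j^k$
> 3. $\quad x_i^{k+1}\leftarrow\sum_jW_{ij}(x_j^k-\alpha q_j^k),\qquad y_i^{k+1}\leftarrow\sum_jW_{ij}(y_j^k+\beta t_j^k)$
> 4. $\quad q_i^{k+1}\leftarrow\sum_jW_{ij}(q_j^k+\nabla_xf_j^{k+1}-\nabla_xf_j^k)$
> 5. $\quad t_i^{k+1}\leftarrow\sum_jW_{ij}(t_j^k+\nabla_yf_j^{k+1}-\nabla_yf_j^k)$
> 6. **end for**

**GT-GDA-Lite** omits line 2 and keeps $P_i^k=P_i$. All our results hold for both methods.

We now absorb the step-sizes into the costs. Define
$$a:=\alpha\ell_1,\quad b:=\beta\mu,\quad B:=\beta\ell_2,\quad \omega:=\sqrt{\alpha\beta}\,\sigma_M,\quad \eta:=a+B+\omega.$$
In the proofs, $z=(x,y)$ stands for the original point $(x^\star+\sqrt\alpha x,\ y^\star+\sqrt\beta y)$. Let
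$$\phi_i(x):=g_i(x^\star+\sqrt\alpha x)-g_i(x^\star)-\sqrt\alpha\langle\nabla g_i(x^\star),x\rangle.$$
Define $\psi_i$ from $h_i$ and $\beta$ in the same way, and let $\Pi_i^k:=\sqrt{\alpha\beta}P_i^k$. The averages of these objects are $\phi$, $\psi$, and $\Pi=\sqrt{\alpha\beta}\,\overline P$. Thus $\phi$ is convex and $a$-smooth, and $\psi$ is $b$-strongly convex and $B$-smooth. Both attain the minimum value $0$ at the origin.

In these coordinates, the field $(\sqrt\alpha\nabla_xf_i^k,-\sqrt\beta\nabla_yf_i^k)$ is
$$T_i^k(z)=T_i^k(0)+\big(\nabla\phi_i(x)+(\Pi_i^k)^\top y,\ \nabla\psi_i(y)-\Pi_i^kx\big),\qquad \textstyle\sum_iT_i^k(0)=0.$$
It is Lipschitz with constant $\eta_i:=\alpha\ell_{1,i}+B+\omega$, and $\frac1n\sum_i\eta_i^2\le\eta^2$. Let $\hat\eta:=\max\{\eta,\eta_1,\dots,\eta_n\}\le\sqrt n\,\eta$.

Write $w_i^k:=(\sqrt\alpha q_i^k,-\sqrt\beta t_i^k)$, $\mathbf T^k:=(T_i^k(z_i^k))_i$, and $\Delta v^k:=v^{k+1}-v^k$. Algorithm 1 becomes
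$$\mathbf z^{k+1}=W(\mathbf z^k-\mathbf w^k),\qquad \mathbf w^{k+1}=W(\mathbf w^k+\Delta\mathbf T^k),\qquad \mathbf w^0=\mathbf T^0.\tag{1}$$
Averaging gives $\Delta\bar z^k=-\bar T^k$.

The following heuristic, which the proofs do not use, explains the exponent five. When $G=0$, the mean iterate is an oscillator with frequency $\omega$ and damping $b$. At unit amplitude, the local gradients change by $a\omega$ per iteration, so the nodes disagree by about $\chi a\omega$. This perturbs the mean gradient by $\chi a^2\omega$, and the perturbation competes with the damping. Their ratio is
$$\frac{\chi a^2\omega}{b}=\sqrt{\frac{\beta_c(\alpha)}{\beta}},\qquad\text{where}\quad \beta_c(\alpha):=\frac{\chi^2\ell_1^4\sigma_M^2}{\mu^2}\,\alpha^5.\tag{2}$$

## 4. MAIN RESULTS AND CONVERGENCE ANALYSIS

Below, "converges" means that every node converges to $(x^\star,y^\star)$ from every initial point.

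**Theorem 1.** *There are absolute constants $0<c_0<C_0$ with the following property. For every $W$ and every $(\ell_1,\ell_2,\mu,\sigma_m,\sigma_M)$, there is $\varepsilon>0$ such that, for all $\alpha,\beta\in(0,\varepsilon)$:*

*(a) If $\beta\ge C_0\beta_c(\alpha)$, both methods converge linearly on every problem satisfying Assumptions 1–3.*

*(b) If $\beta\le c_0\beta_c(\alpha)$, both methods have a nonconstant periodic orbit on some problem satisfying Assumptions 1–3.*

*(c) If Assumptions 1–3 hold and every $g_i$ is convex, both methods converge linearly, whatever the relation between $\alpha$ and $\beta$.*

Theorem 1 follows from two quantitative results. For the first, define
$$r:=\min\Big\{\beta\mu,\ \frac{\alpha\sigma_m^2}{\ell_2}\Big\},\qquad \Gamma:=\frac{\omega}{\sqrt{br}}=\max\Big\{\frac\omega b,\ \gamma\sqrt\kappa\Big\}.$$

**Theorem 2.** *There is an absolute constant $c\in(0,\frac14]$ such that the following holds under Assumptions 1–3. If*
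$$(1+\chi)\hat\eta\le c,\qquad \alpha\sigma_M^2\le c\mu,\qquad \chi\eta^2\Gamma\le c,\tag{3}$$
*then the squared error of either method at every node is $O((1-c\min\{r,\delta\})^k)$. If every $g_i$ is convex, the last condition may be replaced by $\chi\eta(B+\omega)\Gamma\le c$.*

**Theorem 3.** *There is an absolute constant $c_0>0$ and, for each $W$ with $\chi>0$, a number $\varepsilon_W>0$, such that the following holds. Suppose that*
$$\eta\le\varepsilon_W,\qquad \alpha\sigma_M^2\le\mu,\qquad \beta\le c_0\beta_c(\alpha).\tag{4}$$
*Then both methods have a nonconstant periodic orbit on a problem satisfying Assumptions 1–3, with $C^\infty$ costs, $P_i=\sigma_MI_2$, $G=0$, and $H=\frac\mu2|y|^2$.*

*If $W$ is circulant, every $g_i$ can be taken $\ell_1$-smooth. If $\ell_2\ge2\mu$, a single problem serves for any countable set of pairs $(\alpha,\beta)$ satisfying (4).*

On a general network, we may apply Theorem 3 with $\ell_1/\sqrt n$ in place of $\ell_1$. Hence the exponent five is also sharp when every $g_i$ must be $\ell_1$-smooth.

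The last theorem settles the quadratic case.

**Theorem 4.** *(i) If $\Psi(1)$ is symmetric, then on every quadratic problem satisfying Assumptions 1–3, both methods converge linearly for all sufficiently small $\alpha,\beta>0$.*

*(ii) Otherwise, there is a zero-mean $\mathbf v\in\mathbb C^n$ such that $\nu:=\frac1n\mathbf v^\dagger\Psi(1)\mathbf v$ is not real. For any such $\mathbf v$, let*
$$f_i(x,y)=\tfrac12\operatorname{Re}(v_i)(x_1^2-x_2^2)+\operatorname{Im}(v_i)\,x_1x_2+\langle y,x\rangle-\tfrac12|y|^2,\tag{5}$$
*where $x,y\in\mathbb R^2$. Fix $\epsilon\in(0,1)$ and let $\alpha,\beta$ be sufficiently small. If $\beta\ge(1+\epsilon)(\operatorname{Im}\nu)^2\alpha^5$, both methods converge linearly. If $\beta\le(1-\epsilon)(\operatorname{Im}\nu)^2\alpha^5$, their iterates are unbounded for almost every initial point.*

These results do not conflict with the analysis in [1], which restricts $\alpha/\beta$. They show that some restriction must be understood in [1, Theorem 1]. The same applies to Theorem 2 in the arXiv version of [2], which is stated for a rectangle of step-sizes.

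### 4.1. Convergence above the threshold

We use a small-gain argument in exponentially weighted norms, in the spirit of [8]. The loop is closed through the *increments* of the mean iterate.

Assume the first two conditions in (3). Then
$$r\le b\le B\le\eta\le c,\qquad r\le\omega^2/b\le c,\qquad |\Pi x|^2\ge rB|x|^2.\tag{6}$$
Let $\tau:=c\min\{r,\delta\}$ and $\rho:=1-\tau$. For a horizon $K$, define $[v]:=\sum_{k=0}^K\rho^{-k}v^k$ for scalar sequences and $\|v\|_K^2:=[|v|^2]$ for vector sequences. Summation by parts gives
$$[\Delta v]=\rho^{-K}v^{K+1}-\tau[v]-\rho v^0.\tag{7}$$

We write $X\lesssim Y$ if $X\le C'Y+C''$, where $C'$ is an absolute constant independent of $c$, and $C''$ is independent of $K$. The constant $C''$ may depend on the problem, the step-sizes, and the initial point. All sums are finite, so $X\lesssim cX+Y$ implies $X\lesssim Y$ once $c$ is small enough.

The first lemma bounds the response of centralized **GDA** to errors. Its third step uses a filter of Zames–Falb type [14]; see [15] for related multipliers in primal-dual methods.

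**Lemma 1.** *Suppose that $z^k=(x^k,y^k)$ satisfies*
$$\Delta x^k=-\hat g^k-\Pi^\top y^k+e_x^k,\qquad \Delta y^k=\Pi x^k-\nabla\psi(y^k)+e_y^k,$$
*where, for all $u$,*
$$\langle\hat g^k,x^k-u\rangle\ge\phi(x^k)-\phi(u)-\epsilon_k^2.\tag{8}$$
*Then, with $e=(e_x,e_y)$,*
$$\|\Delta z\|_K\lesssim\Gamma\|e\|_K+\|\epsilon\|_K,\qquad r\|z\|_K\lesssim\|e\|_K+\|\epsilon\|_K.$$

*Proof.* Define
$$S:=[\phi(x)+\langle\nabla\psi(y),y\rangle]+\tfrac12\rho^{-K}|z^{K+1}|^2,$$
$$Z:=r\|z\|_K^2,\qquad D:=\|\Delta z\|_K^2,\qquad E:=\|e\|_K^2/r+\|\epsilon\|_K^2.$$
Strong convexity and cocoercivity give $b\|y\|_K^2\le S$ and $\|\nabla\psi(y)\|_K^2\le BS$.

*Step 1: energy.* The coupling terms cancel in $\langle z,\Delta z\rangle$. By (8) with $u=0$,
$$\tfrac12\Delta|z|^2\le-\phi(x)-\langle\nabla\psi(y),y\rangle+\epsilon^2+|z||e|+\tfrac12|\Delta z|^2.$$
Using (7) and $\tau\le cr$, we obtain
$$S\lesssim cZ+\sqrt{ZE}+E+D.\tag{9}$$

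*Step 2: increments.* Take $u=x+\hat g-\nabla\phi(x)$ in (8). Since $\phi$ is $1$-smooth, this gives $|\hat g-\nabla\phi(x)|^2\le2\epsilon^2$.

The function $U(z):=\phi(x)+\psi(y)-\langle\Pi x,y\rangle$ is $\frac12$-smooth, and
$$\Delta z+\nabla U(z)=\big(\nabla\phi(x)-\hat g-2\Pi^\top y,\ 0\big)+e.$$
Therefore
$$\Delta U\le\langle\nabla U,\Delta z\rangle+\tfrac14|\Delta z|^2\le-\tfrac12|\Delta z|^2+3\big(2\epsilon^2+4\omega^2|y|^2+|e|^2\big).$$
Since $\frac b2|y|^2\le\psi(y)\le\langle\nabla\psi(y),y\rangle$, we also have
$$-\tfrac{\omega^2}{2b}|x|^2\le U(z)\le\phi(x)+2\langle\nabla\psi(y),y\rangle+\tfrac{\omega^2}{2b}|x|^2.$$
Apply (7) to $U$, using the lower bound for the terminal term and the upper bound for $\tau[U]$. As $\tau\le r\le\omega^2/b$,
$$D\lesssim\frac{\omega^2}b(S+Z)+\|e\|_K^2+\|\epsilon\|_K^2\le c(S+Z)+E.\tag{10}$$

*Step 3: the size of $x$.* Let $p:=\sqrt{bB}$, so that $4\tau\le b\le p\le\frac14$. Define the filter $\mathcal L$ by
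$$(\mathcal Lv)^0=0,\qquad (\mathcal Lv)^{k+1}=(1-p)(\mathcal Lv)^k+pv^k.$$
If $f\ge0$ is convex and $f(0)=0$, then $\Delta f(\mathcal Lv)\le p(f(v)-f(\mathcal Lv))$. Hence (7) gives
$$[f(\mathcal Lv)]\le2[f(v)].\tag{11}$$
We split $x$ into $u:=\mathcal Lx$ and $d:=x-u$.

The $y$-recursion gives $\Pi u=\mathcal L\Delta y+\mathcal L(\nabla\psi(y)-e_y)$. By induction,
$$(\mathcal L\Delta y)^k=p\big(y^k-(\mathcal Ly)^k\big)-p(1-p)^ky^0.$$
Thus (11) with $f=|\cdot|^2$ yields
$$\|\Pi u\|_K^2\lesssim p^2\|y\|_K^2+BS+\|e\|_K^2\lesssim B(S+E).\tag{12}$$
By (6), it follows that $r\|u\|_K^2\lesssim S+E$.

Next, $\Delta d=\Delta x-pd$, so
$$\tfrac12\Delta|d|^2\le\langle d,\Delta x\rangle-\tfrac{3p}4|d|^2+|\Delta x|^2.$$
By (8) and the two recursions,
$$\langle d,\Delta x\rangle\le\phi(u)+\epsilon^2-\langle\Pi x,y\rangle+|\Pi u||y|+|d||e|,$$
$$-\langle\Pi x,y\rangle\le-\tfrac12\Delta|y|^2+\tfrac12|\Delta y|^2+|e||y|.$$
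We combine these three inequalities and sum them using (7). We have $[\phi(u)]\le2S$ by (11), and $[-\Delta|y|^2]\lesssim\tau\|y\|_K^2\le S$. The products satisfy
$$[|e||y|]\le S+E,\qquad [|d||e|]\le\tfrac p4\|d\|_K^2+E,$$
and, by (12) and $B/p=p/b$,
$$[|\Pi u||y|]\le\tfrac1p\|\Pi u\|_K^2+p\|y\|_K^2\lesssim\tfrac pb(S+E).$$
Consequently $p\|d\|_K^2\lesssim\frac pb(S+E)+D$. Together with the bounds on $u$ and $y$, and $r\le b\le p$, this gives
$$Z\lesssim S+E+D.\tag{13}$$

*Step 4: conclusion.* By (9), (10), and (13),
$$S+Z\lesssim c(S+Z)+\sqrt{ZE}+E.$$
For small $c$, Young's inequality gives $S+Z\lesssim E$, which implies the second claim. Substituting this in the first bound of (10) gives the first claim, because $\Gamma^2=\omega^2/(br)\ge1$. □

The second lemma bounds the disagreement between the nodes.

**Lemma 2.** *For both methods, $\|\tilde{\mathbf z}\|_K\lesssim\chi\eta\|\Delta\bar z\|_K+cr\|\bar z\|_K$.*

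*Proof.* By (1),
$$\tilde{\mathbf z}^{k+1}=\widetilde W(\tilde{\mathbf z}^k-\tilde{\mathbf w}^k),\qquad \tilde{\mathbf w}^{k+1}=\widetilde W(\tilde{\mathbf w}^k+\Delta\mathbf T^k).$$
This is a strictly causal system from $\Delta\mathbf T$ to $\tilde{\mathbf z}$, with transfer function $-\Psi$.

Let $|\zeta|=1$ and $t\in[\sqrt\rho,1]$. Since $1-t\le\delta/4$, we have $\sigma_{\min}(t\zeta I-\widetilde W)\ge3\delta/4$. The spectral radius of $\widetilde W$ is therefore below $\sqrt\rho$, so the free response has bounded weighted norm. Moreover,
$$\Psi(t\zeta)=\big(I+(1-t)\zeta(t\zeta I-\widetilde W)^{-1}\big)^2\Psi(\zeta),$$
which gives $\|\Psi(\sqrt\rho\,\zeta)\|\le2\chi$. By Parseval's identity, $\|\tilde{\mathbf z}\|_K\lesssim\chi\|\Delta\mathbf T\|_{K-1}$.

The Lipschitz bounds give
$$|\Delta\mathbf T^k|\le\hat\eta\big(|\tilde{\mathbf z}^{k+1}|+|\tilde{\mathbf z}^k|\big)+\eta|\Delta\bar z^k|+\pi_k(1+|\bar z^k|).$$
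Here $\pi_k$ is a constant multiple of $\max_i\|\Delta P_i^k\|$, which is zero or $O(\|\widetilde W^k\|)$. Hence $\|\pi\|_K$ is bounded, and $\chi\pi_k\le cr$ for all but finitely many $k$. The terms in $\tilde{\mathbf z}$ are absorbed because $\chi\hat\eta\le c$. □

*Proof of Theorem 2.* The mean $\bar z$ satisfies the hypotheses of Lemma 1 with $\hat g=\nabla\phi(\bar x)$, $\epsilon=0$, and $|e|\le\frac1n\sum_i\eta_i|\tilde z_i|\le\eta|\tilde{\mathbf z}|$. The two lemmas give
$$\|\tilde{\mathbf z}\|_K\lesssim(\chi\eta^2\Gamma+c)\|\tilde{\mathbf z}\|_K\le2c\|\tilde{\mathbf z}\|_K.$$
For small $c$, the quantity $\|\tilde{\mathbf z}\|_K$ is therefore bounded uniformly in $K$. By Lemma 1, so is $\|\bar z\|_K$. Thus $|z_i^k|^2=O(\rho^k)$.

If every $g_i$ is convex, we instead treat $\hat g:=\frac1n\sum_i\nabla\phi_i(x_i)$ as an inexact gradient in the sense of [16]. Convexity and smoothness give
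$$\phi_i(\bar x)-\phi_i(u)\le\langle\nabla\phi_i(x_i),\bar x-u\rangle+\tfrac{\hat\eta}2|x_i-\bar x|^2.$$
So (8) holds with $\epsilon=|\tilde{\mathbf z}|$, and now $|e|\le(B+\omega)|\tilde{\mathbf z}|$. The coefficient in the loop becomes $\chi\eta(B+\omega)\Gamma+\chi\eta+c\le3c$, and the same argument applies. □

### 4.2. Periodic orbits below the threshold

We first prescribe an orbit and then construct costs that generate it. Orbits through roots of unity were used for the heavy-ball method in [17]. Here the global cost is a fixed quadratic, and the force that sustains the orbit comes entirely from disagreement.

*Proof of Theorem 3.* Identify $\mathbb R^2$ with $\mathbb C$. Asymptotic notation refers to $\eta\to0$ and depends only on $W$. Let $c_1>0$ be a small absolute constant, chosen below, and set $\sqrt{c_0}:=c_1^2/8$. By (2) and (4),
$$\omega^2\le b\le\tfrac18c_1^2\chi a^2\omega=o(\omega).\tag{14}$$
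The two methods coincide because the $P_i$ are equal. We seek fields of the form
$$T_i(z)=Az+(\nabla\phi_i(x),0)+l_i,\qquad A:=\begin{bmatrix}0&\omega\\-\omega&b\end{bmatrix},$$
with $\sum_i\phi_i=0$ and $\sum_il_i=0$. The constants $l_i$ come from linear terms in $g_i$ and $h_i$.

*Step 1: the mean orbit.* Let $N:=\lceil2\pi/\omega\rceil$, $\theta:=2\pi/N$, $\zeta:=e^{\mathrm i\theta}$, and $s:=\zeta-1$. Then $|s|\le\omega$ and $|s-\mathrm i\omega|\le\omega^2$. Set
$$\bar z^k:=\zeta^k\Big(1,\ \frac\omega{s+b}\Big),\qquad u_0:=-\frac{s^2+bs+\omega^2}{s+b}.$$
Then $-\Delta\bar z^k=A\bar z^k+(u_0\zeta^k,0)$. Also, $|u_0|\le(2\omega^2+b)(1+o(1))\le4b$.

*Step 2: the disagreement.* Since $W$ is real, the maximum defining $\chi$ is attained at some $\xi_0=e^{-\mathrm i\varphi}$ with $\varphi\in[0,\pi]$. Take singular vectors with $\Psi(\xi_0)\mathbf v=\chi\mathbf v'$ and $|\mathbf v|=|\mathbf v'|=1$. Both have zero mean. For circulant $W$, take Fourier vectors, so that $|v_i|=|v_i'|=1$.

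Choose an integer $1\le j\le N/2$ with $|j\theta-\varphi|\le\theta$. Set $\xi:=\zeta^{-j}$ and $\mathbf u:=c_1a\mathbf v/j$. Then $\xi\to\xi_0$ and $\frac2\pi j\theta\le|\xi-1|\le j\theta$.

Let $A$ act at each node. Since $\|A\|=O(\omega)$, the linear system
$$\hat{\mathbf T}=(\mathbf u,0)+A\hat{\mathbf z},\qquad \hat{\mathbf w}=(\xi-1)R(\xi)\hat{\mathbf T},\qquad \hat{\mathbf z}=-R(\xi)\hat{\mathbf w}$$
has a unique solution. All three vectors have zero mean, and
$$\hat{\mathbf z}=(\hat{\mathbf x},\hat{\mathbf y})=-\frac{(\xi-1)c_1a\chi}{j}\big((\mathbf v',0)+o(1)\big).$$
With $m:=|\hat{\mathbf x}|$, this and (14) give
$$\tfrac12c_1\chi a\omega\le m\le2c_1\chi a\omega,\qquad |\hat x_i|=m(|v_i'|+o(1)),\qquad |u_0|\le c_1am.\tag{15}$$

Now define
$$z_i^k:=\bar z^k+\xi^k\hat z_i,\qquad w_i^k:=-\Delta\bar z^k+\xi^k\hat w_i,\qquad l_i:=\hat w_i-\hat T_i.$$
Suppose that, for all $i$ and $k$,
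$$\nabla\phi_i(x_i^k)=u_0\zeta^k+u_i\xi^k.\tag{16}$$
Then $T_i(z_i^k)=-\Delta\bar z^k+\xi^k\hat T_i+l_i$. Substitution shows that these $N$-periodic sequences satisfy (1), including the initialization $\mathbf w^0=\mathbf T^0$.

*Step 3: interpolation.* It remains to achieve (16). Fix a smooth cutoff $\vartheta$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. Below, $C_1$ depends only on $\vartheta$. Let
$$\phi_i^{(1)}(x):=\vartheta\big(j(|x|-1)\big)\,\frac{\operatorname{Re}(u_i^\dagger x^{j+1})}{j+1}.$$
These functions sum to zero, and $\nabla\phi_i^{(1)}(\zeta^k)=u_i\xi^k$. On their support, $|x|^{j+1}\le e^{1/2}$, and each derivative contributes a factor of order $j$. Hence
$$\|\nabla^2\phi_i^{(1)}\|\le C_1j|u_i|=C_1c_1a|v_i|.$$

The remaining error in (16) is
$$e_i^k:=u_0\zeta^k+\nabla\phi_i^{(1)}(\zeta^k)-\nabla\phi_i^{(1)}(x_i^k).$$
By (15) and the Cauchy–Schwarz inequality, $e_i^k=O(am)$ and $|\bar e^k|\le(1+C_1)c_1am$. Define
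$$p_i^k:=\frac{\bar e^k\,\xi^k\hat x_i}{m^2},\qquad d_i^k:=e_i^k-\bar e^k\frac{|\hat x_i|^2}{m^2}.$$
Both sum to zero over $i$, and
$$|p_i^k|\le(1+C_1)c_1a(|v_i'|+o(1)),\qquad d_i^k=O(am)=o(a\theta).$$
Let
$$\phi_i^{(2)}(x):=\sum_{k=0}^{N-1}\vartheta\Big(\frac{|x-\zeta^k|}\theta\Big)\operatorname{Re}\Big((d_i^k)^\dagger(x-\zeta^k)+\tfrac12(p_i^k)^\dagger(x-\zeta^k)^2\Big).$$
The summands have disjoint supports, and $|x_i^k-\zeta^k|=o(\theta)$. Therefore
$$\nabla\phi_i^{(2)}(x_i^k)=d_i^k+p_i^k(\xi^k\hat x_i)^\dagger=e_i^k,\qquad \|\nabla^2\phi_i^{(2)}\|\le C_1\max_k\big(|p_i^k|+|d_i^k|/\theta\big).$$

The functions $\phi_i:=\phi_i^{(1)}+\phi_i^{(2)}$ sum to zero and satisfy (16). Choosing first $c_1$ and then $\varepsilon_W$ small gives
$$\|\nabla^2\phi_i\|\le\tfrac a3(1+|v_i|+|v_i'|).\tag{17}$$
In the original coordinates we may thus take $\ell_{1,i}=\frac{\ell_1}3(1+|v_i|+|v_i'|)$. These constants have root mean square at most $\ell_1$, and they all equal $\ell_1$ for circulant $W$.

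*Step 4: one problem for countably many pairs.* Step 2 gives $\hat{\mathbf w}=O(a\omega)$ and $A\hat{\mathbf z}=O(a\omega^2)$. So the $x$-part of $l_i$ has modulus at most $c_1a|v_i|+o(a)$. The $y$-part of $\mathbf l=((\xi-1)R(\xi)-I)\hat{\mathbf T}$ is $O(a\omega^2)=o(b)$.

Multiply the two linear terms that generate $l_i$ by $\vartheta(|x|-1)$ and $\vartheta(|y|-1)$, respectively. The orbit is unchanged, because $|x_i^k|$ and $|y_i^k|$ are $1+o(1)$. For small enough $c_1$, the bound (17) persists, and $h_i$ is $2\mu$-smooth.

The perturbations $g_i$ and $h_i-\frac\mu2|y|^2$ are now supported in compact annuli. A dilation $f_i\mapsto t^2f_i(\cdot/t)$ preserves the Hessian bounds and the quadratic part, and it maps orbits to orbits. Given countably many pairs, dilate their perturbations so that the annuli are disjoint and tend to infinity, and add them. The bounds on $\ell_{1,i}$ still hold, since $\mathbf v$ and $\mathbf v'$ depend only on $W$. □

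*Proof of Theorem 1.* Part (b) follows from Theorem 3 and is vacuous if $\chi=0$. As $(\alpha,\beta)\to0$, the first two conditions in (3) eventually hold, and
$$(B+\omega)\Gamma\le\kappa\omega+\alpha\sigma_M^2/\mu+\gamma\sqrt\kappa\,(B+\omega)\to0.$$
Theorem 2 now gives (c). By (2), we also have
$$\chi\eta^2\Gamma=\chi a^2\Gamma+\chi(a+\eta)(B+\omega)\Gamma\le\sqrt{\beta_c(\alpha)/\beta}+o(1).$$
So (a) holds with $C_0=4/c^2$. □

### 4.3. Quadratic costs

The instability in Theorem 4 is analogous to flutter in mechanics, where a small nonsymmetric force splits a double frequency [18].

*Proof of Theorem 4.* Consider **GT-GDA-Lite** first. Write $T_i(z)=A_iz+T_i(0)$ and $\mathbf A:=\operatorname{diag}(A_i)$. The state $(\bar z,\tilde{\mathbf z},\tilde{\mathbf w})$ obeys a homogeneous linear recursion. A number $\zeta=1+s$ with $|\zeta|\ge1$ is an eigenvalue of this recursion if and only if some $\mathbf z\ne0$ satisfies
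$$s\bar z=-\overline{\mathbf A\mathbf z},\qquad \tilde{\mathbf z}=-s\Psi(\zeta)\mathbf A\mathbf z.\tag{18}$$

On $|\zeta|\ge1$, and in a fixed neighborhood of $\zeta=1$, both $\Psi(\zeta)$ and $s\Psi(\zeta)$ are analytic and bounded. For small step-sizes, $\Psi_s:=(I+s\Psi(\zeta)\mathbf A)^{-1}\Psi(\zeta)$ is therefore analytic and bounded there, and $\Psi_s=\Psi(1)+O(|s|)$. Eliminating $\tilde{\mathbf z}$ turns (18) into
$$\big(s(I-M(s))+\bar A\big)\bar z=0,\quad\bar z\neq0,\qquad M(s):=\frac1n\sum_{i,j}A_i(\Psi_s)_{ij}A_j.\tag{19}$$

*(i)* The diagonal blocks of each $A_i$ are symmetric, and its off-diagonal part is skew-symmetric with norm at most $\omega$. Since $\Psi(1)$ is symmetric, $M(0)$ has real symmetric diagonal blocks, and its off-diagonal blocks are $O(\omega)$.

Suppose that (19) holds with $|\zeta|\ge1$ and a unit vector $\bar z=(x,y)$. Then $m:=\bar z^\dagger M(s)\bar z$ satisfies $|m|\le\frac12$ and $\operatorname{Im}m=O(\omega|y|+|s|)$. Write $\bar z^\dagger\bar A\bar z=d+\mathrm it$, where $b|y|^2\le d\le\eta$ and $|t|\le2\omega|y|$.

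The relation $s(1-m)=-d-\mathrm it$ gives $|s|\le2d+4\omega|y|$. Also, $|\zeta|\ge1$ gives $-\operatorname{Re}s\le|s|^2/2$. Taking real parts in the relation,
$$d\le|s|^2+|s||\operatorname{Im}m|=O(d^2+\omega^2|y|^2)=O(\eta+\alpha\sigma_M^2/\mu)\,d.$$
For small step-sizes this forces $d=0$, and hence $y=0$ and $s=0$. Then (19) gives $\Pi x=0$, a contradiction. So the spectral radius is less than one.

For **GT-GDA**, the coefficients of the recursion converge geometrically to those of **GT-GDA-Lite** with all $P_i=\overline P$, and the forcing term decays geometrically. Linear convergence follows by using a norm in which the limiting matrix is a contraction.

*(ii)* The vector $\mathbf v$ exists because $\Psi(1)$ is real, is not symmetric, and annihilates $\mathbf 1$ on both sides. The two methods coincide on (5). By Theorem 1(a), we may assume that $\varrho:=\sqrt{\beta/\alpha^5}$ is bounded. Then $\omega=\varrho\alpha^3$ and $\beta=\varrho\omega\alpha^2$.

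The matrix $\Psi_s$ also annihilates consensus vectors on both sides. So the outer factors $A_i$ in $M(s)$ may be replaced by $A_i-\bar A=\operatorname{diag}(\alpha Q_i,0)$, where $Q_i:=\nabla^2g_i$. Thus $M(s)=\operatorname{diag}(\alpha^2M_1(s),0)$, where $M_1(s)$ is bounded and
$$M_1(s)=M_1(0)+O(|s|),\qquad M_1(0)=\frac1n\sum_{i,j}\Psi_{ij}(1)Q_iQ_j.$$
As a map of $\mathbb R^2=\mathbb C$, the matrix $Q_i$ is $x\mapsto v_ix^\dagger$. Hence $M_1(0)$ is multiplication by $\nu^\dagger$, and as a real $2\times2$ matrix it has eigenvalues $\nu$ and $\nu^\dagger$.

Eliminating $y$ from (19) gives
$$\det\big(s(s+\beta)(I-\alpha^2M_1(s))+\omega^2I\big)=0.\tag{20}$$
Any root with $|\zeta|\ge1$ has $s(s+\beta)=-\omega^2(1+O(\alpha^2))$. Up to conjugation, it is therefore of the form $s=\mathrm i\omega(1+\alpha^2t)$ with $t$ in a fixed disc.

Substitute this form in (20) and divide the matrix by $\omega^2\alpha^2$. The result is
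$$M_1(0)-(2t-\mathrm i\varrho)I+o(1),$$
uniformly for bounded $t$ and $\varrho$. By Rouché's theorem, a large fixed disc contains exactly two roots, given by $2t=\nu+\mathrm i\varrho+o(1)$ and $2t=\nu^\dagger+\mathrm i\varrho+o(1)$. For these roots,
$$|\zeta|^2=1-2\omega\alpha^2\operatorname{Im}t+O(\omega^2)=1+\omega\alpha^2\big(\mp\operatorname{Im}\nu-\varrho+o(1)\big).$$
So the spectral radius is below one when $\varrho^2\ge(1+\epsilon)(\operatorname{Im}\nu)^2$, and above one when $\varrho^2\le(1-\epsilon)(\operatorname{Im}\nu)^2$.

It remains to show that the prescribed initialization excites an eigenvalue $\zeta$ with $|\zeta|>1$. If $\mathbf z^k$ is bounded, then so is $\mathbf w^k$. Summing (1) against $\zeta^{-k}$, with $\mathbf w^0=\mathbf A\mathbf z^0$, gives
$$\big((\zeta I-W)^2+sW^2\mathbf A\big)\sum_{k\ge0}\zeta^{-k}\mathbf z^k=\zeta\big(\zeta I-W-W(I-W)\mathbf A\big)\mathbf z^0.$$
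The matrix on the left is singular, by (18).

The matrix on the right is invertible. Indeed, a vector $\mathbf z$ in its kernel has $s\bar z=0$, and so $\mathbf z=(\zeta I-\widetilde W)^{-1}W(I-W)\mathbf A\mathbf z$. This forces $\mathbf z=0$ when $\mathbf A$ is small. Hence the initial points of bounded orbits lie in a proper subspace. □

## 5. EXAMPLES

The following examples are closed-form consequences of Section 4. No simulations are involved.

**Directed exponential graph:** Consider the $16$-node topology used in the experiments of [1], with uniform weights. Then $W=\frac15(I+V+V^2+V^4+V^8)$, where $(V\mathbf v)_j=v_{j+1}$ is the cyclic shift. The vector $v_j=\mathrm i^j$ has eigenvalue $(2+\mathrm i)/5$, so
$$\nu=\Big(\frac{2+\mathrm i}{3-\mathrm i}\Big)^2=\frac{\mathrm i}2.$$
In (5), the functions $g_j$ are $\pm x_1x_2$ and $\pm\frac12(x_1^2-x_2^2)$, and the global cost is $\langle y,x\rangle-\frac12|y|^2$.

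Centralized **GDA** has eigenvalues solving $\zeta^2-(2-\beta)\zeta+1-\beta+\alpha\beta=0$, so it converges for all $\alpha,\beta\in(0,1)$. In contrast, **GT-GDA** passes from divergence to convergence at
$$\beta=\big(\tfrac14+o(1)\big)\alpha^5.$$

**Networks that are safe only for quadratics:** Theorem 4(i) covers every symmetric $W$. It also covers the directed ring $W=(I+V)/2$, for which $R(1)$ is skew-symmetric. Theorem 3 still applies to these networks whenever $\chi>0$.

For instance, two nodes with self-weights $3/4$ have $\chi=1$. Take $\ell_1=\mu=\sigma_M=1$ and $\ell_2=2$. Then one smooth problem has a periodic orbit for every small rational pair with $\beta\le c_0\alpha^5$.

**Equal step-sizes:** The law also matters when $\alpha=\beta$. Let $\ell_1=\ell_2=\ell$ and $\sigma_m=\sigma_M=\sqrt{\mu\ell}$. Then $\Gamma=\sqrt\kappa$, $\eta\le3\alpha\ell$, and $\beta_c(\alpha)/\beta=\chi^2\kappa(\alpha\ell)^4$.

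On one node, Theorem 2 allows $\alpha=c/(3\ell)$ for every $\kappa$. On any fixed network with $\chi>0$, Theorems 2 and 3 show that guaranteed convergence ends at
$$\alpha=\Theta\big(\chi^{-1/2}\kappa^{-1/4}/\ell\big)\qquad\text{as }\kappa\to\infty.$$
Even a well-connected network therefore costs an unbounded factor in the step-size.

**Iteration complexity:** Suppose that every $g_i$ is $\ell_1$-smooth and $\lambda<1$. Choose
$$t=\frac{c/3}{1+\chi+\sqrt{\chi\gamma}\,\kappa^{1/4}},\qquad \alpha=t\min\Big\{\frac1{\ell_1},\frac\mu{\sigma_M^2}\Big\},\qquad \beta=\frac t{\ell_2}.$$
Then $\hat\eta\le3t$ and $\Gamma=\gamma\sqrt\kappa$, so (3) holds. As $\epsilon\to0$, either method reaches accuracy $\epsilon$ in
$$O\Big(\Big(\gamma^2\kappa+\frac{\ell_1\ell_2}{\sigma_m^2}\Big)\Big(\frac1{(1-\lambda)^2}+\frac{\gamma^{1/2}\kappa^{1/4}}{1-\lambda}\Big)\log\frac1\epsilon\Big)$$
iterations.

For $\ell_1=\ell_2=\sigma_M$, the factor in front of the logarithm is $\gamma^2\kappa(1-\lambda)^{-2}+\gamma^{5/2}\kappa^{5/4}(1-\lambda)^{-1}$. The corresponding factor in the arXiv version of [2] is $\gamma^6\kappa^3(1-\lambda)^{-4}+\gamma^2\kappa^5$, and it requires averaging the coupling matrices when they differ.

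## 6. CONCLUSION

In this paper, we showed that small step-sizes guarantee convergence of **GT-GDA** precisely when $\beta$ exceeds $\chi^2\ell_1^4\sigma_M^2\alpha^5/\mu^2$, up to an absolute factor. Averaging the coupling matrices is unnecessary above this threshold and does not prevent failure below it. The threshold disappears when the local costs $g_i$ are convex. For quadratic costs, it disappears exactly when $\Psi(1)$ is symmetric. We have not determined the best absolute constants, whether the periodic orbits attract nearby points, or whether the term $\gamma\sqrt\kappa$ in $\Gamma$ is needed at larger step-sizes.
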